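# Stars, Spiders and the Limits of Integer Learning Algorithms for Two-Stage Stochastic Programs with Network Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise linear learning methods are attractive for network recourse because their decisions are integer. Zhou et al. (2020) state that one such method converges without projection steps. This fails in general, and we determine the order of the unavoidable loss on every network. Our setting has integer data, an arbitrary minimum-cost flow problem in Stage 1, and transshipment on a given port graph $G$ in Stage 2, with marginal port costs bounded by one.

Let $\beta(G)$ be the largest total weight of vertex-disjoint stars and spiders in $G$. A star with $t\ge2$ leaves weighs $t^{1/2}$, and a spider with $t$ legs of length two weighs $t^{2/3}$. We prove that the worst-case excess cost of the best integer decision is within absolute constant factors of $\beta(G)$. On a subgraph-closed class of networks with $n$ ports, the loss is therefore bounded or of order $n^{1/2}$, $n^{2/3}$ or $n$.

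Hybrid learning with fine breakpoints and a rounding step attains expected average error $O(\beta(G))$, plus an arbitrarily small term. On every efficiently constructible family with polynomially growing $\beta$, achieving a small multiple of $\beta$ is NP-hard, even when the continuous problem has an integer optimum.

Keywords: stochastic programming, network recourse, piecewise linear approximation, integrality gap, lower bound.

## 1. Introduction

A freight forwarder positions containers before demand is known and transfers them between ports afterwards. Each decision, taken alone, is a network flow problem with an integer solution. One may therefore hope to learn the best positioning by solving only network problems and trying only integer plans. This study measures how far that hope can be realized.

### *1.1. Motivation*

Zhou et al. (2020) combine piecewise linear approximation with projected subgradient steps. Their Theorem 3 asserts that, for network recourse and unit breakpoint spacing, the projections can be omitted. The resulting stochastic hybrid learning algorithm (SHLA) has integer iterates when its subproblems are solved by a network solver. Three ports show that such iterates need not approach optimality.

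**Example 1.** Ports 1 and 2 can each send up to one unit to port 0 at no cost. Stage 1 chooses $x\in[0,1]^3$ with $x_1+x_2=1$. The demand vector $(D_0,D_1,D_2)$ is $(1,0,1)$ or $(1,1,0)$ with equal probability. Each unit of shortage or surplus costs one. The expected cost is
$$\tfrac12+\tfrac12|x_0+x_1-1|+\tfrac12|x_0+x_2-1|.$$
It equals $1/2$ at $(\frac12,\frac12,\frac12)$ and $1$ at every feasible integer point.

The application behind SHLA is a network of hubs and spokes. We therefore ask how the best guarantee available to an integer method depends on the shape of the network.

### *1.2. Related literature*

Let $G=(V,E)$ be a simple graph on $n$ ports. We study
$$F^*=\min_{x\in X}F(x),\qquad F(x)=c(x)+\mathbb E_\omega Q(x,\omega),\tag{1}$$
where $c(x)$ is the cheapest cost of delivering $x$ in Stage 1, and
$$Q(x,\omega)=\min_{y\in\mathbb R^E}\ \sum_{e\in E}\varphi_e(y_e,\omega)+\sum_{i\in V}\psi_i\big(x_i+(Ay)_i,\omega\big).\tag{2}$$
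Links have a reference orientation, and $(Ay)_i$ is the net inflow at port $i$. The functions $\varphi_e$ describe transport costs and capacities. The functions $\psi_i$ describe revenue, leasing and holding at the ports. Three groups of studies bear on our question.

The first group concerns learning algorithms. Cheung and Powell (2000) prove convergence with strongly convex approximations. Powell et al. (2004) prove convergence of slope learning for separable objectives and examine its error for nonseparable ones. Li et al. (2017) bound the error caused by evaluating gradients at rounded points. None of these bounds uses the topology of a network.

The second group concerns integrality. Kong et al. (2013) give conditions for a stochastic program to be totally unimodular. Shioura (2009) obtains the factor $1-1/e$ for maximizing sums of monotone M$^\natural$-concave functions. The closest work is that of Epstein and Ma (2024), who already observe that network recourse can have fractional optima. For inventory placement with at most $d$ warehouses per demand type, they prove the tight ratio $1-(1-1/d)^d$. Such ratios describe the worst network in a class. We determine the additive loss on each individual network, for which direct rounding gives $O(n)$.

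The third group supplies our tools.

- Rounding along cycles is developed by Gandhi et al. (2006) and, digit by digit, by Doerr (2006). Ercan (2026) gives Gaussian comparison results for rounding on base polyhedra.
- Cutting long cycles to gain concentration is due to Arora et al. (2002). Chekuri et al. (2011) and Bansal (2024) quantify the resulting trade-off. Our Lemma 3 adapts this technique.
- Square-root lower bounds and their NP-hardness are familiar in discrepancy theory (Spencer, 1985; Charikar et al., 2011). Our treatment of a single star follows those ideas.

### *1.3. Contributions*

Under the assumptions of Section 2.1, we obtain three results.

1. We determine the worst-case integer gap of every port graph up to absolute constants. The answer includes an intermediate exponent $2/3$, which appears when each spoke has a depot behind it.
2. We modify SHLA so that its expected average cost attains this order, while it solves the recourse problem only at integer points.
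3. We show that the same order is a computational barrier, on efficiently constructible families with polynomially growing $\beta$, even for instances that have an integer optimum.

Sections 2, 3 and 4 prove these results in turn, and Section 5 concludes.

## 2. Description and analysis of the integer gap for general port networks

### *2.1. Description of the integer gap*

Call a proper polyhedral convex function on $\mathbb R$ *integral* if its breakpoints and the finite endpoints of its domain are integers. We assume the following.

(A.1) Stage 1 is a feasible minimum-cost flow problem on an arbitrary digraph, with linear costs, integer supplies and finite integer arc bounds. Each $x_i$ is the flow on its own *delivery arc*, and all delivery arcs end at a sink $r$. The set $X$ of feasible deliveries lies in $[0,U]^V$, where $U\ge1$. We put $c=+\infty$ outside $X$.

(A.2) Each $\varphi_e(\cdot,\omega)$ is integral, and its domain is bounded and contains $0$.

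(A.3) Each $\psi_i(\cdot,\omega)$ is integral and finite on $\mathbb R$, with slopes in $[-1,1]$. Also, $\mathbb E|Q(0,\omega)|<\infty$.

If the slopes lie in $[-L,L]$, all error bounds scale by $L$. Define
$$\Gamma(G)=\sup\Big\{\min_{x\in X\cap\mathbb Z^V}F(x)-F^*\Big\},$$
where the supremum is over all instances on $G$ that satisfy (A.1)–(A.3).

A *$t$-star*, for $t\ge2$, is a center joined to $t$ leaves. Its weight is $t^{1/2}$. A *$t$-spider*, for $t\ge1$, is a center with $t$ otherwise disjoint legs of two links each. Its weight is $t^{2/3}$. A *packing* is a family of vertex-disjoint subgraphs of these two kinds, not necessarily induced. Let $\beta(G)$ be the largest total weight of a packing.

### *2.2. Analysis of the integer gap*

We first state the theorem. We then establish the properties needed for its two bounds and complete the proof. The constants have not been optimized.

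**Theorem 1.** *For every graph $G$,*
$$\beta(G)/126\ \le\ \Gamma(G)\ \le\ 3600\,\beta(G).$$
*The lower bound holds with $U=1$, with $O(n^2)$ scenarios, and with randomness only in the demands, which may be correlated.*

The lower bound applies to every iterate of every method with integer decisions, whatever its stepsizes or initial approximation.

**Corollary 1.** *Let a class of graphs be closed under taking subgraphs. The largest value of $\Gamma$ on its members with at most $n$ ports is*

- *$\Theta(n)$ if its members contain arbitrarily many disjoint three-vertex paths;*
- *otherwise $\Theta(n^{2/3})$ if it contains all spiders;*
- *otherwise $\Theta(n^{1/2})$ if it contains all stars;*
- *otherwise $O(1)$.*

*Proof.* Every piece of a packing contains a three-vertex path and weighs at most its number of vertices. This gives the first case. In the other cases packings have boundedly many pieces, so the heaviest available piece determines the order. □

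Table 1: **The gap on some port networks** ($1\le h\le m/2$).

| Stage 2 network | $\Gamma(G)$ |
|---|---|
| All components have at most two ports | $0$ |
| $h$ hubs, each joined to the same $m$ spokes | $\Theta(h^{1/2}m^{1/2})$ |
| The same, with one depot attached to each spoke | $\Theta(h^{1/3}m^{2/3})$ |
| A path or cycle on $n\ge3$ ports | $\Theta(n)$ |

For the middle rows, dividing the spokes evenly among the hubs gives the lower bounds. The upper bounds follow from concavity, because every piece contains a hub. In the second row each spider leg also contains a hub, so spiders contribute at most $h$.

The container experiment of Zhou et al. (2020, Equations (48)–(51)) has a second stage that separates by port. With integer demands it belongs to the first row and cannot reveal the gap.

#### *2.2.1. Properties of hubs, prices and roundings*

Take a maximal family of disjoint three-vertex paths, and let $H$ be its vertex set. We call these vertices *hubs*. The components of $G-H$, called *blocks*, have one or two ports. A block is *attached* if it has a neighbor in $H$.

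For $s=1,2$, assign each attached block of size $s$ to an adjacent hub. Let $\ell_s(h)$ be the number assigned to $h$. While possible, move a block from its hub $h$ to another adjacent hub $h'$ with $\ell_s(h')\le\ell_s(h)-2$. Each move lowers $\sum_h\ell_s(h)^2$, so this takes polynomial time. This is the balancing idea used for semi-matchings (Harvey et al., 2006).

For $j\ge0$, let $\mathcal B_{sj}$ be the class of blocks of size $s$ assigned to hubs with $8^j\le\ell_s(h)<8^{j+1}$. Put $H_{sj}=\{h:\ell_s(h)+1\ge8^j\}$. Then
$$\text{all hubs adjacent to }\mathcal B_{sj}\text{ lie in }H_{sj},\qquad |\mathcal B_{sj}|\le8^{j+1}|H_{sj}|.\tag{3}$$
Define
$$\Lambda=|H|+\sum_{j\ge0}\big(8^{j/2}|H_{1j}|+4^j|H_{2j}|\big).$$

**Lemma 1.** *A packing of weight at least $\Lambda/25$ can be found in polynomial time.*

*Proof.* Consider three packings:

- the chosen paths, of weight $w_0\ge|H|/3$;
- the stars formed by hubs with $\ell_1\ge2$ and their one-port blocks, of weight $w_1$;
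- the spiders formed by hubs with $\ell_2\ge1$ and their two-port blocks, of weight $w_2$.

Summing geometric series gives
$$\Lambda\le|H|+2\sum_{h\in H}\big[(\ell_1(h)+1)^{1/2}+(\ell_2(h)+1)^{2/3}\big]\le7|H|+2w_1+2w_2.$$
The right side is at most $25\max(w_0,w_1,w_2)$. □

Next, fix $\omega$ and omit it from the notation. The convex conjugate of $Q$ is
$$W(g)=\sum_{i\in V}\psi_i^*(g_i)+\sum_{e=(i,k)}\varphi_e^*(g_i-g_k).$$
Hence
$$\partial Q(x)=\arg\max_g\{g^Tx-W(g)\}\subseteq[-1,1]^V.\tag{4}$$
Once the hub prices $p=g_H$ are fixed, this problem separates over blocks. Let $W_B(q,p)$ be the sum of the terms of $W$ that involve block $B$, with $q=g_B$.

A *cell* of a one-port block is a unit interval with integer endpoints. A cell of a two-port block is one of the closed triangles cut out by the lines on which $s_1$, $s_2$ or $s_1+s_2$ is an integer. The next lemma shows that, on a cell, the prices of a block depend on the hub prices in a Lipschitz manner.

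**Lemma 2.** *For each block $B$ and cell $\Delta$, there is a map $\sigma_B:\mathbb R^H\to[-1,1]^B$ such that $\sigma_B(p)$ maximizes $q^Ts-W_B(q,p)$ for every $s\in\Delta$. Moreover,*
$$\|\sigma_B(p)-\sigma_B(p')\|_\infty\le\max\{|p_h-p'_h|:h\text{ adjacent to }B\},\tag{5}$$
*where an empty maximum is zero.*

*Proof.* Fix $s^\circ$ in the interior of $\Delta$. A maximizer $q$ for $s^\circ$ exists, because $W_B(\cdot,p)$ is polyhedral with a nonempty compact domain. It satisfies $s^\circ\in\partial_qW_B(q,p)$.

The subdifferentials of the conjugate of an integral function are intervals with integer or infinite endpoints. For a two-port block, $\partial_qW_B(q,p)$ is thus a sum of such intervals in the directions $(1,0)$, $(0,1)$ and $(1,-1)$. This sum is described by integer bounds on $s_1$, $s_2$ and $s_1+s_2$. Since it contains $s^\circ$, it contains $\Delta$. For a one-port block it is a single interval of this kind, and it again contains $\Delta$.

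Therefore $q$ is optimal throughout $\Delta$. The optimal value is affine on $\Delta$ with gradient $q$, so the maximizer for $s^\circ$ is unique. Call it $\sigma_B(p)$.

For (5) we use the exchange argument of L$^\natural$-convexity (Murota, 2003). Let $\eta$ be the right side of (5). Put $u=(\sigma_B(p),p)$ and $u'=(\sigma_B(p'),p')$, keeping only the hubs adjacent to $B$. Let $d_i=\max(u'_i-u_i-\eta,0)$, which vanishes on those hubs.

Each term of $W_B$ is a convex function of a form $\mu(u)=u_i$ or $\mu(u)=u_i-u_k$. In both cases $\mu(d)$ lies between $0$ and $\mu(u'-u)$. Consequently,
$$W_B(u+d)+W_B(u'-d)\le W_B(u)+W_B(u').$$
The exchange preserves the sum of the linear terms, so $\sigma_B(p)+d_B$ is also optimal for $s^\circ$ and $p$. Uniqueness gives $d=0$. Interchanging $p$ and $p'$ completes the proof. □

Given $z\in X$, choose for each block a cell $\Delta_B$ containing $z_B$. Keeping every block in its cell can force strong correlations among the rounding errors. We therefore allow a few blocks to leave.

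**Lemma 3.** *Give each two-port block a tolerance $\varepsilon_B\in[0,1]$. Put $\varepsilon_i=\varepsilon_B$ for its ports and $\varepsilon_i=1$ for all other ports. There is an efficiently sampled integer vector $\tilde x\in X$ with the following properties.*

(a) *$\mathbb E\tilde x=z$, $\mathbb Ec(\tilde x)\le c(z)$, and $\|\tilde x-z\|_\infty\le1$.*

(b) *The expected number of blocks with $\tilde x_B\notin\Delta_B$ is at most $4\sum_B\varepsilon_B$.*

(c) *For every $v$ supported on the ports with $\varepsilon_i>0$,*
$$\mathbb E\exp\big(v^T(\tilde x-z)\big)\le\exp(2\|v\|_\varepsilon^2),\qquad\text{where }\|v\|_\varepsilon^2=\sum_{i:\varepsilon_i>0}v_i^2/\varepsilon_i.$$

*Proof.* Start with an optimal Stage 1 flow for $z$. For each two-port block, redirect its two delivery arcs to a new node, its *junction*. Join the junction to $r$ by a *main arc* carrying their total flow and a *slack arc* carrying zero. The slack flow may later have either sign.

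Choose the least $M\ge1$ with $4^M\ge n$. First make all flows multiples of $2^{-M}$. The arcs not yet at a multiple contain an undirected cycle, since no node meets exactly one of them. Push flow around it until an arc reaches a multiple, choosing the direction at random so that the mean change is zero. Repeat this step. Every arc ends at a neighboring multiple.

Next perform rounds $l=M,\dots,1$. At the start of round $l$, all flows are multiples of $2^{-l}$. The arcs carrying odd multiples have even degree at every node, so they split into simple undirected cycles.

Traverse each cycle, adding up the tolerances of the junctions met. Whenever the sum reaches or exceeds $1$, cut the cycle at that junction and reset the sum. This produces *segments*; an uncut cycle counts as one segment. Push $\pm2^{-l}$ along each segment, with independent fair signs.

Each cut leaves an imbalance of $0$ or $\pm2^{1-l}$, which we place on the slack arc. Conservation then holds at all nodes other than $r$, and hence also at $r$. All flows are now multiples of $2^{1-l}$.

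*Property (a).* Every non-slack arc keeps its mean and ends at the floor or ceiling of its initial flow. Merging the junctions back into $r$ gives a feasible integer flow of expected cost $c(z)$.

*Property (b).* A junction has degree four, so it lies on at most two cycles in a round. Each round therefore has at most $2\sum_B\varepsilon_B$ cuts. A fair step of $\pm2^{-l}$ from an odd multiple of $2^{-l}$ preserves the expected absolute value. Only the corrections at cuts can thus increase the expected total absolute slack, which ends at no more than
$$\sum_{l\ge1}2^{1-l}\cdot2\sum_B\varepsilon_B=4\sum_B\varepsilon_B.$$
The final slacks are integers. If a block has zero slack, its two deliveries and their sum are floors or ceilings of their initial values, so $\tilde x_B\in\Delta_B$. One-port blocks always remain in their cells.

*Property (c).* The interior junctions of a segment have total tolerance below $2$, even if the segment contains the starting point of the traversal. Each is the head of at most two delivery arcs of the segment. At most two further delivery arcs end at the segment's endpoints, and at most two end at $r$. Hence $\sum\varepsilon_i\le8$ over the delivery arcs of a segment. By the Cauchy–Schwarz inequality, these arcs satisfy
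$$\Big(\sum|v_i|\Big)^2\le8\sum v_i^2/\varepsilon_i.$$
Since $\cosh t\le e^{t^2/2}$, round $l$ multiplies the exponential moment, conditionally on the past, by at most $\exp(4^{1-l}\|v\|_\varepsilon^2)$.

The preliminary step changes $v^Tx$ by a mean-zero amount of size at most $2^{-M}\sqrt n\,\|v\|_2\le\|v\|_\varepsilon$. By Hoeffding's lemma it contributes at most $\exp(\|v\|_\varepsilon^2/2)$. Finally, $4/3+1/2<2$. □

From now on, take $\varepsilon_B=2^{-j}$ for $B\in\mathcal B_{2j}$, and $\varepsilon_B=0$ for unattached two-port blocks. This rounding does not depend on the distribution of $\omega$.

**Proposition 1.** *For every $z\in X$ and every $\omega$,*
$$\mathbb E\min_{g\in\partial Q(\tilde x,\omega)}g^T(\tilde x-z)\le144\Lambda.$$

*Proof.* Put $\xi=\tilde x-z$, and let $Y$ be the number of blocks that leave their cells. Take any $g\in\partial Q(\tilde x)$. By (4) and Lemma 2, it remains a subgradient if we replace $g_B$ by $\sigma_B(g_H)$ on every block that stays in its cell. The resulting vector satisfies
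$$g^T\xi\le|H|+4Y+\max_{p\in[-1,1]^H}\sum_B\sigma_B(p)^T\xi_B.\tag{6}$$
By (3) and Lemma 3(b),
$$4\,\mathbb EY\le128\sum_j4^j|H_{2j}|.\tag{7}$$
For an unattached block, $\sigma_B$ is constant and its term has mean zero. We bound the other terms class by class, using chaining (Dudley, 1967).

Fix a nonempty class $\mathcal B_{sj}$ with $m$ ports and common tolerance $\varepsilon$. Let $d=|H_{sj}|$. Its combined price vector $\sigma(p)$ depends only on $p\in[-1,1]^d$. Divide this cube into $2^{ld}$ nested dyadic subcubes at level $l$. Let $p^l$ be the center of the subcube containing $p$. Then
$$\sigma(p)=\sigma(0)+\sum_{l\ge1}\big(\sigma(p^l)-\sigma(p^{l-1})\big).$$
At level $l$ there are at most $2^{ld}$ possible increments $v$. By (5), each has $\|v\|_\varepsilon\le2^{-l}\sqrt{m/\varepsilon}$.

For $K$ vectors with $\|v\|_\varepsilon\le R$, Lemma 3(c) and Jensen's inequality give
$$\mathbb E\max_v v^T\xi\le\inf_{t>0}\Big(\frac{\ln K}{t}+2tR^2\Big)=R\sqrt{8\ln K}.$$
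Therefore
$$\mathbb E\max_p\sigma(p)^T\xi\le\sqrt{8\ln2\cdot dm/\varepsilon}\ \sum_{l\ge1}2^{-l}\sqrt l\le4\sqrt{dm/\varepsilon}.\tag{8}$$
By (3), this is at most $12\cdot8^{j/2}|H_{1j}|$ for $s=1$, and at most $16\cdot4^j|H_{2j}|$ for $s=2$. Substituting these bounds and (7) into (6) proves the claim. □

On a single $t$-spider, (7) and (8) have orders $\varepsilon t$ and $\sqrt{t/\varepsilon}$. Balancing them gives $t^{2/3}$. We now show that no choice of integer point does better in the worst case.

#### *2.2.2. Properties of the test instances*

One construction serves for both Theorem 1 and the hardness result.

A *system* $\Phi$ has $N$ variables, each with three *bits* $u^0,u^1,u^2\in[0,1]$. Some disjoint groups of bits have integer lower and upper bounds on their sums. A vector meeting these bounds is *feasible*, and we assume that one exists. A variable is *consistent* if
$$u^0+u^1=u^0+u^2=1.$$
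Let $\rho(\Phi)$ be the smallest fraction of inconsistent variables in a feasible 0–1 vector.

**Proposition 2.** *Given $\Phi$ and a packing of weight $w$ in $G$, one can construct in polynomial time an instance on $G$ with $U=1$, $O(n^2)$ scenarios and randomness only in the demands. After subtraction of a known constant, its objective is nonnegative and has the following properties.*

(a) *If some feasible vector makes all variables consistent, then $F^*=0$. If that vector is 0–1, an integer point attains $F^*$.*

(b) *Every integer $x\in X$ satisfies $F(x)\ge\rho(\Phi)\,(w/9-N+1)/14$.*

*Proof.* **Slots.** Each piece provides weighted *slots*, and a slot stores the three bits of one variable.

- A piece with $t\le2$ is reduced to a three-vertex path. It provides one slot of weight $1$. Its center stores $u^0$, and its ends store $u^1$ and $u^2$.
- A star with $t\ge3$ provides $m=\lfloor t/3\rfloor$ slots. Each bit is stored at one leaf. Put $\lambda=1$.
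- A spider with $t\ge3$ provides $m=\lambda^2$ slots, where $\lambda=\lfloor(t/3)^{1/3}\rfloor$. Each bit receives $\lambda$ legs $(a_1,b_1),\dots,(a_\lambda,b_\lambda)$, with $a_i$ adjacent to the center. The value of the bit is $x_{a_1}$.

In the last two cases each slot has weight $\lambda/\sqrt m$, and unused leaves or legs are removed from the piece. All slot weights are at most $1$. Since $\lfloor s\rfloor\ge s/2$ for $s\ge1$, their sum is at least $w/9$.

Sort the slot weights as $\pi_1\ge\pi_2\ge\cdots$. Place a copy of $\Phi$ in each complete consecutive batch of $N$ slots.

**Stage 1.** Ports allocated to bits have $x_i\in[0,1]$, and all others have $x_i=0$. Impose the group bounds of every copy of $\Phi$. For each spider bit, also impose
$$x_{b_i}+x_{a_{i+1}}=1,\qquad 1\le i<\lambda.\tag{9}$$
All these constraints bound sums over disjoint sets of ports. They are represented by a network with a source, one node for each set, the delivery arcs, and an overflow arc to $r$. Thus (A.1) holds.

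**Stage 2.** Links within pieces point toward the center, have capacity one and cost nothing. All other links have capacity zero. Put $\psi_i(s,\omega)=|s-D_i(\omega)|$, with zero demand outside the pieces. We use two demand patterns.

A *center test* is specified by a set $S$ of neighbors of the center $o$ and an integer $d$. Demand is $d$ at $o$, zero on $S$, and one at the other ports of the piece. Its cost is
$$\Big|x_o+\sum_{i\in S}x_i-d\Big|+\sum_{\text{other }i}(1-x_i).\tag{10}$$
A *leg test* on a spider has demand one at the $a$-ports and zero elsewhere. Its cost is
$$\sum_{\text{legs}}|x_a+x_b-1|.\tag{11}$$

These costs are attained by shipping the stock of $S$ to $o$, or that of each $b$-port to its $a$-port. For optimality, note that prices $p_i\in[-1,1]$ that never decrease along a usable link give the lower bound $\sum_ip_i(x_i-D_i)$. For (10), use the appropriate common sign on $S\cup\{o\}$ and $-1$ elsewhere. For (11), use the appropriate sign on each leg and $+1$ at the center.

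A scenario has three independent parts: a fair coin, a uniform index $\kappa\in\{1,2\}$, and four-wise independent fair bits $\eta_s\in\{0,1\}$ indexed by the slots. Such bits have an explicit sample space of size $O(n^2)$ (Alon et al., 1986).

A path runs the center test with $S$ consisting of the port of $u^\kappa$, and with $d=1$. A spider runs the leg test when the coin shows heads. In all remaining cases, a star or spider runs the following center test. The set $S$ consists of the center's neighbors allocated to $u^0$ and $u^\kappa$ in the slots with $\eta_s=1$. The demand is $d=\lambda\sum_s\eta_s$, summed over the slots of the piece.

The expectation of the last sum in (10) is affine in $x$. We cancel its linear part by costs on the delivery arcs and subtract the remaining constant. Then $F$ is the expected sum of the absolute values in (10) and (11).

**Proof of (a).** Use the consistent vector in every batch, and $(1,0,0)$ in leftover slots. For a spider bit of value $u$, set $x_{a_i}=u$ and $x_{b_i}=1-u$. All absolute values vanish.

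**Proof of (b).** We use the fourth moment method (Berger, 1997). For a real vector $\alpha$, put $R=2\sum_s\eta_s\alpha_s$. Four-wise independence gives $\mathbb ER^2=(\sum_s\alpha_s)^2+\|\alpha\|_2^2$ and $\mathbb ER^4\le3(\mathbb ER^2)^2$. By Hölder's inequality,
$$\mathbb E\Big|\sum_s\eta_s\alpha_s\Big|\ge\frac{(\mathbb ER^2)^{3/2}}{2(\mathbb ER^4)^{1/2}}\ge\frac{\|\alpha\|_2}{2\sqrt3}.\tag{12}$$

Fix an integer $x\in X$. An inconsistent path slot costs at least $1/2$. So does a spider slot having a leg with $x_a+x_b\ne1$, through the leg test. Call all other spider slots, and all star slots, *intact*.

The center test of a star or spider contributes $|\sum_s\eta_s\alpha_s^\kappa|$, for coefficients $\alpha^\kappa_s$ determined by $x$. By (9), an intact slot has
$$\alpha_s^\kappa=\lambda(u^0+u^\kappa-1).$$
If the piece has $k$ inconsistent intact slots, then $\|\alpha^1\|_2+\|\alpha^2\|_2\ge\lambda\sqrt k$. The test runs with probability at least $1/2$. By (12), its expected contribution is at least
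$$\frac{\lambda\sqrt k}{8\sqrt3}\ge\frac{k}{14}\cdot\frac{\lambda}{\sqrt m}.$$
Thus $14F(x)$ is at least the total weight of the inconsistent slots.

Batch $j$ has at least $\rho(\Phi)N$ inconsistent slots, each of weight at least $\pi_{jN}$. Their total weight over all batches is at least
$$\rho(\Phi)\sum_jN\pi_{jN}\ge\rho(\Phi)\sum_{s\ge N}\pi_s\ge\rho(\Phi)\,(w/9-N+1).\qquad\square$$

#### *2.2.3. Proof of Theorem 1*

For the upper bound, round an optimal solution $z$ of (1). Every $g\in\partial Q(\tilde x,\omega)$ satisfies $Q(\tilde x,\omega)-Q(z,\omega)\le g^T(\tilde x-z)$. Lemma 3(a) and Proposition 1 therefore give $\mathbb EF(\tilde x)\le F^*+144\Lambda$. By Lemma 1,
$$\Gamma(G)\le144\Lambda\le3600\,\beta(G).\tag{13}$$

For the lower bound, let $\Phi$ have one variable and the single group constraint $u^1+u^2=1$. The vector $(\frac12,\frac12,\frac12)$ is feasible and consistent. Every feasible 0–1 vector has $u^1\ne u^2$, so $\rho(\Phi)=1$. Apply Proposition 2 to a packing of weight $\beta(G)$. Then $F^*=0$, while every feasible integer point costs at least $\beta(G)/126$. ■

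## 3. SHLA with rounding for two-stage stochastic programs with network recourse

SHLA itself can lose much more than $\beta(G)$. Take a $t$-star with $t$ even and free two-way links of capacity two. Let $c=0$, $x_o=0$, and $x_i\in[0,1]$ at the leaves. Demand is $t/2$ at the center and zero elsewhere, with unit shortage and surplus costs. Near $X$, the objective is $|\sum_{i\in V}x_i-t/2|$.

Suppose that SHLA uses unit breakpoints, with the same initial function and the same rules for choosing slopes and integer minimizers at every leaf. By induction, all leaves receive equal deliveries and equal updates. Every iterate then costs $t/2$, although the integer optimum is zero and $\beta(G)=\sqrt t$.

The remedy is to use fine breakpoints and to obtain integer decisions from Lemma 3. Fix a granularity $\delta\in(0,1]$, a number of iterations $K$, and the stepsize $a=K^{-1/2}$.

---

**SHLA with rounding**

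**Step 1.** Let $\hat Q^0(x)=\sum_if(x_i)$, where $f$ interpolates $s^2/(2U)$ linearly on $\delta\mathbb Z$. Set $k=0$.

**Step 2.** Find $z^k\in\arg\min(c+\hat Q^k)$, together with $\hat q^k\in\partial\hat Q^k(z^k)$ such that $-\hat q^k\in\partial c(z^k)$.

**Step 3.** Round $z^k$ to an integer decision $x^k$ as in Section 2.2.1.

**Step 4.** Draw an independent scenario $\omega^{k+1}$. Choose $g^k\in\partial Q(x^k,\omega^{k+1})$ minimizing $g^T(x^k-z^k)$.

**Step 5.** Set $\hat Q^{k+1}(x)=\hat Q^k(x)+a(g^k-\hat q^k)^Tx$. Increase $k$, and return to Step 2 if $k<K$.

---

Figure 1: **Description of SHLA with rounding.**

Step 2 is a piecewise linear network flow problem, and its dual solution supplies $\hat q^k$. Step 4 is a linear program over the optimal dual solutions of the recourse problem. Step 5 is the original SHLA update.

**Theorem 2.** *Under (A.1)–(A.3),*
$$\frac1K\sum_{k=0}^{K-1}\mathbb EF(x^k)-F^*\le3600\,\beta(G)+6n\delta+\frac{38nU}{\sqrt K}.$$

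*Proof.* We use the potential function of Cheung and Powell (2000). Let $x^*$ solve (1), and put
$$J^k=c+\hat Q^k,\qquad T^k=J^k(x^*)-J^k(z^k)\ge0,\qquad d^k=g^k-\hat q^k.$$
Optimality of $x^*$ and (A.3) give $c(x^*)-c(z^0)\le nU$. Also $0\le\hat Q^0\le nU$ on $X$. Hence $T^0\le2nU$.

Write $\hat Q^k(x)=\hat Q^0(x)+(\theta^k)^Tx$. Then $\hat q^k=\theta^k+s^k$ with $\|s^k\|_\infty\le2$, and
$$\theta^{k+1}=(1-a)\theta^k+a(g^k-s^k).$$
It follows that $\|\theta^k\|_\infty\le3$ and $\|d^k\|_2\le6\sqrt n$.

The interpolation error of $f$ lies in $[0,\delta^2/(8U)]$. Comparing $J^k(z^k)$ with $J^k((x+z^k)/2)$ therefore gives
$$J^k(x)-J^k(z^k)\ge\frac{\max(\|x-z^k\|_2^2-n\delta^2,\,0)}{4U}.$$
Let $\tau=\max(\|z^{k+1}-z^k\|_2-\delta\sqrt n,\,0)$. Then
$$\begin{aligned}
T^{k+1}-T^k&\le a(d^k)^T(x^*-z^k)+a\|d^k\|_2(\tau+\delta\sqrt n)-\frac{\tau^2}{4U}\\
&\le a(d^k)^T(x^*-z^k)+6n\delta a+36nUa^2.
\end{aligned}\tag{14}$$
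The subgradient inequalities for $Q$ and $c$ yield
$$(d^k)^T(x^*-z^k)\le Q(x^*,\omega^{k+1})-Q(x^k,\omega^{k+1})+(g^k)^T(x^k-z^k)+c(x^*)-c(z^k).$$
The rounding is independent of $\omega^{k+1}$. By Lemma 3(a) and Proposition 1, the expectation of the right side is at most $F^*-\mathbb EF(x^k)+144\Lambda$. Take expectations in (14), sum over $k$, divide by $aK$, and apply (13). ■

## 4. Hardness when an integer optimum exists

An integrality gap does not by itself prevent a method from reaching the best integer decision. The next theorem shows that $\beta(G)$ also limits efficient algorithms measured against that benchmark.

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. Let $G_1,G_2,\dots$ be graphs such that $\beta(G_s)\ge s$ and $G_s$ can be constructed in time polynomial in $s$. Consider the instances on these graphs that have $U=1$, explicitly listed scenarios, and an integer optimal solution of (1). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds, for all these instances, an integer $x\in X$ with*
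$$F(x)\le F^*+\gamma\beta(G_s).$$

*Proof.* Consider formulas with three literals per clause and exactly five occurrences of each variable. Feige (1998) shows that, for some $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment fails at least an $\epsilon_0$ fraction of the clauses. We may take $\epsilon_0$ rational.

Given such a formula with $m$ clauses, replace the five occurrences of each variable by new variables $v_1,\dots,v_5$. Add the clauses $\neg v_i\vee v_{i+1}$ cyclically, as in Tovey (1984). There are now $N=3m$ variables, each occurring twice with one sign and once with the other.

Form a system $\Phi$ whose bits are the truth values of these literal occurrences. The bit $u^0$ belongs to the sign that occurs once. Each clause is a group whose sum must be at least one.

A satisfying assignment gives a feasible 0–1 vector with all variables consistent. Conversely, consider a feasible 0–1 vector with $k$ inconsistent variables. All but at most $k$ original variables have five consistent copies, and the cyclic clauses force those copies to agree. Using these common values, and arbitrary values elsewhere, fails at most $5k$ original clauses. In the negative case, therefore, $\rho(\Phi)\ge\rho_0:=\epsilon_0/15$.

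By Lemma 1, (13) and Theorem 1, we can compute a packing in $G_s$ of weight
$$w\ge\Lambda/25\ge\Gamma(G_s)/3600\ge\gamma_0\beta(G_s),\qquad\gamma_0=\frac1{126\cdot3600}.$$
Choose $s=\lceil18N/\gamma_0\rceil$, so that $w\ge18N$, and apply Proposition 2.

If the formula is satisfiable, an integer point attains $F^*=0$. In the negative case, every feasible integer point costs at least $\rho_0w/252$.

Take $\gamma=\rho_0\gamma_0/253$. Run the supposed algorithm for its polynomial time bound. Accept exactly when it returns a feasible integer point of cost below $\rho_0w/252$. This distinguishes the two cases. ■

The same proof excludes randomized polynomial-time algorithms with constant success probability, unless $\mathrm{NP}=\mathrm{RP}$. The theorem applies in particular to stars, spiders and paths, with thresholds of order $n^{1/2}$, $n^{2/3}$ and $n$. For $U=1$, Theorem 2 reaches these orders with $\delta=1/n$ and $K=n^2$.

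## 5. Conclusion

Network recourse does not make learning with integer iterates convergent. With integer data, bounded marginal port costs and an arbitrary Stage 1 flow network, the best possible guarantee on a port graph has the order of its heaviest packing of stars and spiders. The gap vanishes for all instances exactly when no component has more than two ports. SHLA with fine breakpoints and rounding attains this order in expected average cost. On the families of Theorem 3, no polynomial-time method improves the order unless $\mathrm P=\mathrm{NP}$, even when an integer optimum exists.

Our constants are far apart, so the results describe growth rates and do not give useful numerical estimates for small networks. The lower bounds use correlated demands and a Stage 1 network chosen freely. The corresponding rates for independent demands, or for a first stage confined to $G$, are not determined here.

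## References

Alon, N., Babai, L., & Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, **7**, 567–583.

Arora, S., Frieze, A., & Kaplan, H. (2002). A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, **92**, 1–36.

Bansal, N. (2024). On a generalization of iterated and randomized rounding. *Theory of Computing*, **20**(6), 1–23.

Berger, B. (1997). The fourth moment method. *SIAM Journal on Computing*, **26**, 1188–1207.

Charikar, M., Newman, A., & Nikolov, A. (2011). Tight hardness results for minimizing discrepancy. *Proceedings of SODA 2011*.

Chekuri, C., Vondrák, J., & Zenklusen, R. (2011). Multi-budgeted matchings and matroid intersection via dependent rounding. *Proceedings of SODA 2011*.

Cheung, R.K., & Powell, W.B. (2000). SHAPE: a stochastic hybrid approximation procedure for two-stage stochastic programs. *Operations Research*, **48**, 73–79.

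Doerr, B. (2006). Generating randomized roundings with cardinality constraints and derandomizations. *Proceedings of STACS 2006*.

Dudley, R.M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, **1**, 290–330.

Epstein, B., & Ma, W. (2024). Optimizing inventory placement for a downstream online matching problem. arXiv:2403.04598.

Ercan, E. (2026). Vector balancing in convex order. arXiv:2609.38228.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, **45**, 634–652.

Gandhi, R., Khuller, S., Parthasarathy, S., & Srinivasan, A. (2006). Dependent rounding and its applications to approximation algorithms. *Journal of the ACM*, **53**, 324–360.

Harvey, N.J.A., Ladner, R.E., Lovász, L., & Tamir, T. (2006). Semi-matchings for bipartite graphs and load balancing. *Journal of Algorithms*, **59**, 53–78.

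Kong, N., Schaefer, A.J., & Ahmed, S. (2013). Totally unimodular stochastic programs. *Mathematical Programming*, **138**, 1–13.

Li, H., De, S., Xu, Z., Studer, C., Samet, H., & Goldstein, T. (2017). Training quantized nets: a deeper understanding. arXiv:1706.02379.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM, Philadelphia.

Powell, W.B., Ruszczyński, A., & Topaloglu, H. (2004). Learning algorithms for separable approximations of discrete stochastic optimization problems. *Mathematics of Operations Research*, **29**, 814–836.

Shioura, A. (2009). On the pipage rounding algorithm for submodular function maximization: a view from discrete convex analysis. *Discrete Mathematics, Algorithms and Applications*, **1**, 1–23.

Spencer, J. (1985). Six standard deviations suffice. *Transactions of the American Mathematical Society*, **289**, 679–706.

Tovey, C.A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, **8**, 85–89.

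Zhou, S., Zhang, H., Shi, N., Xu, Z., & Wang, F. (2020). A new convergent hybrid learning algorithm for two-stage stochastic programs. *European Journal of Operational Research*. doi:10.1016/j.ejor.2019.11.001.
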